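# Two-Agent Encirclement of Multiple Non-cooperative Targets: A Short Proof of a Corrected Anti-Synchronization Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract—** Liu, Yuan, Meng, Su and Xie proposed a range-based law that places two agents on opposite sides of a group of moving targets. Their main theorem asserts anti-synchronization (AS) for an interval of controller gains. In this note, that statement is shown to be false as printed, and a corrected statement is given a short, self-contained proof. Suppose that the radius is bounded, the wavelet activation is bounded by one and away from zero, and the learning rate obeys the original bound. Suppose also that the motion is level or that the three-dimensional reference is persistently exciting. Then, for every gain in $(-2,0)$ and every forgetting factor in $(0,1)$, AS holds if and only if the drift of the predictor tends to zero. This drift is a term that the original proof sets to zero. An explicit encirclement tolerance is also obtained. The proof uses first-order recursions and one product of contractions in place of the Lyapunov analysis.

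**Index Terms—** Target encirclement, anti-synchronization, range measurement, persistent excitation.

## I. Introduction

Escort and surveillance tasks often require vehicles to circle targets that do not report their positions. Range sensors are attractive for such tasks, but they reveal a position only when the vehicles move suitably. For example, in [4], a single agent localized and circumnavigated a slowly drifting target from distances alone.

In [1], two agents and several freely moving targets were considered. A fuzzy wavelet neural network (FWNN) predicts the displacement of the target-center, a least-squares estimator locates the center, and a distributed AS controller (DASC) steers the agents. The main result, [1, Theorem 3], asserts AS and encirclement for the gains

$$-1-1/\sqrt3<\beta\le-1+1/\sqrt3 .$$

Its proof passes through an excitation lemma and three successive Lyapunov arguments. In [2], the scheme was studied without the network, and ultimate error bounds were derived by the same method. In [3], a Kalman filter was used, and persistent excitation of the reference was made an assumption.

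The theorem of [1] cannot be proved as printed, as two counterexamples in Section V show. Its proof relies on three properties that it does not establish:

- the prediction error changes only through the weight update;
- the wavelet activation stays away from zero;
- the relative position of the agents is persistently exciting.

Here the first property is weakened to a necessary and sufficient condition. The second is assumed. The third is proved for level motion and assumed, in an equivalent form, in three dimensions. The contributions are as follows.

1. Unlike [1] and [2], the proof uses no Lyapunov function for the estimator or the controller, no matrix inversion lemma, and no record of the instants at which the radius changes. In suitable variables, every signal except the network error obeys a first-order recursion with a scalar coefficient. The network error is handled by one compactness argument. No result of [1] or of any other paper is invoked.
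2. Under Assumptions 1–3 below and the learning-rate bound of [1], AS is characterized exactly for all $\beta\in(-2,0)$ and all forgetting factors in $(0,1)$. These ranges contain those of [1], and the gain range is the largest possible.
3. The counterexamples show that neither the drift condition nor the three-dimensional excitation assumption can be omitted.

The tools are classical. Gradient algorithms under persistent excitation were treated in [5], [6], and the contraction argument below is the familiar one for Kaczmarz-type projections. Least squares with forgetting was treated in [7], [8]. The identity behind (11) is the standard information form, and it also appears inside the Lyapunov computations of [1], [2]. The passage of excitation through a linear system goes back at least to [6], [9], and is used for a related controller in [3].

*Notations:* $\|\cdot\|$ is the Euclidean or induced norm, and $\succeq$ is the semidefinite order. For a sequence $f$, let $\Delta f(k)=f(k+1)-f(k)$ and $\mathcal L\{f\}=\limsup_{k\to\infty}\|f(k)\|$. Omitted time arguments equal $k$. Equation numbers of [1] refer to its arXiv version.

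## II. Problem Formulation

### A. System models

Let $x_1,x_2$ be the positions of the agents and $s_1,\dots,s_M$ those of the targets. The target-center is a fixed convex combination $C=\sum_j\gamma_js_j$. The dynamics are

$$x_i(k+1)=x_i(k)+u_i(k),\qquad C(k+1)=C(k)+h(k),\tag{1}$$

where $h$ is unknown. The agents share a coordinate frame and measure $l_{ij}=\|x_i-s_j\|$. With the baseline $p=x_1-x_2$, they can therefore compute

$$\psi=p^TC=\tfrac12\sum_j\gamma_j(l_{2j}^2-l_{1j}^2)+\tfrac12(\|x_1\|^2-\|x_2\|^2).\tag{2}$$

### B. Objective

Let $\hat C$ be the estimate of $C$ defined in Section III, and let $\tilde\rho$ be the elevation angle of $x_1-\hat C$. For a fixed $0<\rho<1$, the reference of [1] is

$$\Upsilon(k)=r(k)\,[\sin(\rho k\pi)\cos\tilde\rho,\ \cos(\rho k\pi),\ \cos(\rho k\pi)\sin\tilde\rho]^T.\tag{3}$$

The radius $r(k)$ is computed from the ranges by [1, (21)]. The errors are

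$$e=x_1+x_2-2C,\qquad e_1=x_1-C+\Upsilon,\qquad e_2=x_2-C-\Upsilon.\tag{4}$$

**Definition 1.** The agents achieve *AS* if $e(k)\to0$. They *encircle the targets with tolerance $\delta$* if $\mathcal L\{e_i\}^2\le\delta$ for $i=1,2$.

This is [1, Definition 3], with the sign in $e_2$ taken from the proof given there.

**Assumption 1.** As in [1], $0<b\le r(k)\le\bar r$ for all $k$.

**Assumption 2.** One of the following holds.

(a) *Level motion.* The points $x_1(0),x_2(0),C(0),\hat C(0)$ have the same height. The displacements $h(k)$ and the initial network weights are horizontal. The matrix $Q(0)$ of Section III does not couple the vertical coordinate to the horizontal ones.

(b) *Spatial excitation.* There are $N\ge1$ and $\kappa>0$ such that

$$\sum_{j=0}^{N-1}\Upsilon(k+j)\Upsilon(k+j)^T\succeq\kappa I\quad\text{for all }k.\tag{5}$$

In case (a), induction in (6), (9), (10) and (12) below shows that $\tilde\rho=0$ and that all heights stay equal. We then delete the vertical coordinate and work in $\mathbb R^2$. There (5) holds automatically, with $N=2$ and $\kappa=b^2(1-|\cos\rho\pi|)$. Indeed, for unit vectors $v,w$ at angle $\rho\pi$, the matrix $vv^T+ww^T$ has eigenvalues $1\pm\cos\rho\pi$. Thus (5) is available in both cases.

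## III. Estimate-Control Law

The law in this section is that of [1]. The error equations derived from it are exact.

### A. Estimator design

The FWNN has a wavelet activation $\eta(k)$, fuzzy basis values $\varphi_\iota(k)\ge0$ with $\sum_{\iota=1}^l\varphi_\iota=1$, and vector weights $\varpi_\iota(k)$. Put $f_\iota=\eta\varphi_\iota$ and $e_h=h-\hat h$. The prediction and the weight update are

$$\hat h=\sum_\iota f_\iota\varpi_\iota,\qquad \Delta\varpi_\iota=\alpha f_\iota\,pp^Te_h.\tag{6}$$

**Assumption 3.** There is $\eta_0>0$ such that $\eta_0\le|\eta(k)|\le1$ for all $k$.

Hence $\mu=\alpha\sum_\iota f_\iota^2$ lies in $[\alpha\eta_0^2/l,\ \alpha]$. The product rule for differences gives

$$e_h(k+1)=A(k)e_h(k)+d(k),\qquad A=I-\mu pp^T,\tag{7}$$

where

$$d(k)=\Delta h(k)-\sum_\iota\Delta f_\iota(k)\,\varpi_\iota(k+1).\tag{8}$$

We call $d$ the *drift*. The formula for $\Delta e_h$ that follows [1, (28)] is precisely the statement $d\equiv0$.

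The position estimator is

$$\hat C(k+1)=\hat C+\hat h+K\{\psi(k+1)-p(k+1)^T(\hat C+\hat h)\},\tag{9}$$

with

$$K=\frac{Q^{-1}p(k+1)}{\vartheta_1\vartheta_2+p(k+1)^TQ^{-1}p(k+1)},\qquad Q(k+1)=\vartheta_1Q+\frac{p(k+1)p(k+1)^T}{\vartheta_2}.\tag{10}$$

Here $Q$ is the inverse covariance, $Q(0)$ is positive definite, and $\vartheta_1,\vartheta_2>0$.

By (2) and (9), the error $e_s=C-\hat C$ satisfies

$$e_s(k+1)=(I-Kp(k+1)^T)(e_s+e_h).$$

Multiplying the two formulas in (10) gives $Q(k+1)K=p(k+1)/\vartheta_2$, so that $Q(k+1)(I-Kp(k+1)^T)=\vartheta_1Q$. The weighted error $y=Qe_s$ therefore obeys

$$y(k+1)=\vartheta_1Q(e_s+e_h)=\vartheta_1y+\vartheta_1Qe_h.\tag{11}$$

**Remark 1.** The update (6) is the one printed and analyzed in [1]. If the measured $\Delta\psi$ is substituted for $p^Th$ in it, then $d$ acquires the extra term $-\mu p\,(\Delta p)^TC(k+1)$. Theorems 1–3 hold verbatim for this modified drift.

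### B. Controller design

The DASC is

$$u_1=\beta(x_1-\hat C+\Upsilon)+\hat h,\qquad u_2=\beta(x_2-\hat C-\Upsilon)+\hat h.\tag{12}$$

Put $a=1+\beta$ and $g=p/2+\Upsilon$, so that $e_1=e/2+g$ and $e_2=e/2-g$. Adding and subtracting the two controls gives

$$e(k+1)=ae+2\beta e_s-2e_h,\tag{13}$$

$$p(k+1)=ap+2\beta\Upsilon,\tag{14}$$

$$g(k+1)=ag+\Delta\Upsilon.\tag{15}$$

**Remark 2.** Assumption 3 of [1] asks that both $x_i-C$ be exactly collinear with $\Upsilon$. We read it as a description of the goal and do not use it. In level motion it cannot hold at consecutive instants: if $p(k)$ is parallel to $\Upsilon(k)$, then by (14) so is $p(k+1)$, whereas the reference has turned.

**Lemma 1.** *Under Assumptions 1 and 2, let $-2<\beta<0$. Then $p$ is bounded, and*

$$\sum_{j=0}^{N}p(k+j)p(k+j)^T\succeq\beta^2\kappa I\quad\text{for all }k.\tag{16}$$

*Proof:* Since $|a|<1$ and $\|\Upsilon\|\le\sqrt2\,\bar r$, induction in (14) gives

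$$\|p(k)\|\le\max\{\|p(0)\|,\ 2\sqrt2\,|\beta|\bar r/(1-|a|)\}.$$

For a unit vector $v$, put $t_j=v^Tp(k+j)$. By (5) and (14),

$$4\beta^2\kappa\le\sum_{j=0}^{N-1}(t_{j+1}-at_j)^2\le4\sum_{j=0}^Nt_j^2.\qquad\blacksquare$$

From now on, $\bar\nu$ denotes any upper bound for $\|p(k)\|^2$, as in [1].

**Remark 3.** Assumption 2(b) is no stronger than the excitation of $p$ used in [1]. If $|v^T\Upsilon|\le\epsilon$ on a window, for a unit vector $v$, then after $m$ steps of that window (14) gives

$$|v^Tp|\le|a|^m\sqrt{\bar\nu}+2|\beta|\epsilon/(1-|a|).$$

So $p$ cannot be persistently exciting unless $\Upsilon$ is. We do not claim that the elevation rule in (3) ensures (5). The proofs, however, apply to any bounded reference satisfying (5).

## IV. Convergence Analysis

One elementary estimate is applied in turn to the network, the estimator and the controller.

**Lemma 2.** *Let $m\ge1$, $0\le q<1$ and $w(k)\ge0$. If $\|z(k+m)\|\le q\|z(k)\|+w(k)$ for all $k$, then $\mathcal L\{z\}\le\mathcal L\{w\}/(1-q)$.*

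*Proof:* Suppose $w(k)\le\bar w$ from some instant on. From then on, the positive part of $\|z(k)\|-\bar w/(1-q)$ shrinks by the factor $q$ every $m$ steps. $\blacksquare$

**Theorem 1.** *Under Assumptions 1–3, let $-2<\beta<0$ and $0<\alpha<2/\bar\nu$. Then there is a constant $c_1$ such that*

$$\tfrac12\mathcal L\{d\}\le\mathcal L\{e_h\}\le c_1\mathcal L\{d\}.$$

*Proof:* For every vector $v$,

$$\|Av\|^2=\|v\|^2-\mu(2-\mu\|p\|^2)(p^Tv)^2,$$

and $\mu(2-\mu\|p\|^2)>0$. Thus $A$ fixes $v$ if $p^Tv=0$ and strictly shortens it otherwise. In particular $\|A\|\le1$, and (7) gives the first inequality.

If $A(k+N)\cdots A(k)$ preserved the length of some $v\ne0$, then $v$ would be orthogonal to all of $p(k),\dots,p(k+N)$. This contradicts (16), so the product has norm less than one.

The same reasoning applies to every tuple $(\mu_j,p_j)_{j=0}^N$ with

$$\alpha\eta_0^2/l\le\mu_j\le\alpha,\qquad\|p_j\|^2\le\bar\nu,\qquad\sum_jp_jp_j^T\succeq\beta^2\kappa I.$$

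These tuples form a compact set, so the norms of the products have a common bound $q<1$. By (7),

$$\|e_h(k+N+1)\|\le q\|e_h(k)\|+\sum_{j=0}^N\|d(k+j)\|.$$

Lemma 2 gives the second inequality with $c_1=(N+1)/(1-q)$. $\blacksquare$

**Theorem 2.** *Under Assumptions 1 and 2, let $-2<\beta<0$ and $0<\vartheta_1<1$. Then $Q$ and $Q^{-1}$ are bounded, and there is a constant $c_2$ such that $\mathcal L\{e_s\}\le c_2\mathcal L\{e_h\}$.*

*Proof:* Lemma 2, applied to (10), shows that $Q$ is bounded. Keeping only the last $N+1$ updates in (10) and using (16), we get

$$Q(k)\succeq\vartheta_1^N\beta^2\kappa\,\vartheta_2^{-1}I\quad\text{for }k>N.$$

So $Q^{-1}$ is bounded. Lemma 2, applied to (11), now gives the claim with $c_2=\vartheta_1\mathcal L\{Q\}\mathcal L\{Q^{-1}\}/(1-\vartheta_1)$. $\blacksquare$

**Theorem 3.** *Under Assumptions 1–3, let*

$$-2<\beta<0,\qquad0<\vartheta_1<1,\qquad0<\alpha<2/\bar\nu.$$

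*Then the agents achieve AS if and only if $d(k)\to0$. In that case they encircle the targets with tolerance*

$$\delta=\left(\frac{\mathcal L\{\Delta\Upsilon\}}{1-|1+\beta|}\right)^2.\tag{17}$$

*More generally, there is a constant $c_3$ such that, whatever the drift,*

$$\mathcal L\{e\}\le c_3\mathcal L\{d\},\qquad\mathcal L\{e_i\}\le\tfrac12c_3\mathcal L\{d\}+\sqrt\delta.\tag{18}$$

*Proof:* Lemma 2, applied to (13) and (15), together with Theorem 2, gives

$$\mathcal L\{e\}\le\frac{2(1+|\beta|c_2)}{1-|a|}\,\mathcal L\{e_h\},\qquad\mathcal L\{g\}\le\sqrt\delta.$$

Since $e_1=e/2+g$ and $e_2=e/2-g$, Theorem 1 yields (18) with $c_3=2c_1(1+|\beta|c_2)/(1-|a|)$. In particular, $d\to0$ implies AS and encirclement.

Conversely, suppose $e\to0$. By (13), $w=e_h-\beta e_s$ tends to zero. Since $e_s+e_h=ae_s+w$, equation (11) becomes

$$y(k+1)=\vartheta_1a\,y+\vartheta_1Qw.$$

Lemma 2 gives $y\to0$. Hence $e_s=Q^{-1}y\to0$ and $e_h=w+\beta e_s\to0$. By Theorem 1, $d\to0$. $\blacksquare$

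Taking $d\equiv0$, as the proof in [1] does, gives AS and encirclement for every gain allowed there. This includes the endpoint $\beta=-1+1/\sqrt3$, at which the contraction factor $3(1+\beta)^2$ of [1] equals one.

The membership functions, as printed in [1], do not depend on the rule index, so $\varphi_\iota\equiv1/l$. The same holds in the simulation there, where $l=1$. In this case the weights can be eliminated from the criterion.

**Corollary 1.** *Under the hypotheses of Theorem 3, let $\varphi_\iota\equiv1/l$. Then Theorem 3 holds with $d$ replaced by $\Delta(h/\eta)$. In particular, AS holds if $h(k)\to0$, or if $h(k)=\eta(k)\varpi^*$ for a constant vector $\varpi^*$. For arbitrary targets, $\mathcal L\{e\}\le2c_3\mathcal L\{h\}/\eta_0$.*

*Proof:* Put $v=e_h/\eta=h/\eta-l^{-1}\sum_\iota\varpi_\iota$. By (6),

$$v(k+1)=Av+\Delta(h/\eta).$$

The proof of Theorem 1 applies to this recursion, and $\eta_0\|v\|\le\|e_h\|\le\|v\|$. The proof of Theorem 3 then goes through unchanged. $\blacksquare$

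**Remark 4.** The gain range cannot be enlarged. For resting targets with $\hat C(0)=C(0)$ and zero initial weights, $e_h=e_s=0$ at all times. Then $e(k)=a^ke(0)$, and AS requires $|a|<1$ whenever $e(0)\ne0$.

**Remark 5.** In level motion, $\|\Delta\Upsilon\|\le|\Delta r|+\rho\pi\bar r$. So $\delta$ is small when the rotation is slow and the radius settles. The tolerance in [1] neglects the rotation, whose contribution is real: for $\beta=-1$, (15) reads $g(k+1)=\Delta\Upsilon(k)$, and (17) is attained whenever AS holds.

## V. Counterexamples

Both examples work for any parameters admitted by Theorem 3, and hence for those of [1]. They use the wavelet of [1],

$$\eta=-te^{-t^2/2},\qquad t=0.001(\Delta\psi-1),$$

which satisfies Assumption 3 as long as $\Delta\psi$ stays small.

They also use the radius rule of [1]. This rule applies the law of cosines at Agent 2 with a difference of two unsigned angles, and that difference never exceeds the true angle. When the agents and $\hat C$ are level, the rule therefore returns $b$ plus the nearest integer to a number not exceeding $\max_j\|s_j-\hat C\|$. In particular, it returns $b$ when every target is closer than $1/2$ to $\hat C$.

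Let $R$ be the planar rotation for which $\Upsilon(k+1)=R\Upsilon(k)$ when $r\equiv b$ and $\tilde\rho\equiv0$. Take zero initial weights, $Q(0)=I$ and $\hat C(0)=0$. Start the agents at height zero with

$$x_1(0)=-x_2(0)=\beta(R-aI)^{-1}\Upsilon(0).$$

As long as $r=b$ and $\tilde\rho=0$, (14) gives $p(k)=R^kp(0)\ne0$. The targets form a rigid cluster of diameter at most $\varepsilon$, where $\varepsilon>0$ is small.

**Example 1 (slow circular motion).** Let $J$ be the planar quarter turn, and let

$$C(0)=0,\qquad h(k)=\varepsilon JR^kp(0).$$

The center moves at constant speed on a circle of radius $O(\varepsilon)$.

First impose $r\equiv b$. Since $p^Th=0$, the weights in (6) remain zero, so $e_h=h$. The matrices $Q(k)$ do not depend on $\varepsilon$. By (11), (13) and the bounds on $Q$ and $Q^{-1}$, both $e_s$ and $e$ are $O(\varepsilon)$ uniformly in $k$. So is $\Delta\psi$.

For small $\varepsilon$, the radius rule therefore does return $b$, and this is the true closed-loop trajectory. Assumptions 1–3 hold, and the agents are faster than the targets. But $\|e_h\|$ is a positive constant, so $d\not\to0$ by Theorem 1. By Theorem 3, AS fails. Thus Theorems 1 and 3 of [1] are false as printed, even for smooth and arbitrarily slow planar motion.

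**Example 2 (unobserved height).** Let the targets rest with center $C=[0,0,\varepsilon]^T$. By induction, the agents stay at height zero, and $\psi$, $\hat h$, $\hat C$ and $\tilde\rho$ all remain zero. Thus $r\equiv b$ and $d\equiv0$, and Assumptions 1 and 3 hold.

Nevertheless, the third component of $e$ equals $-2\varepsilon$ at all times. So Assumption 2 cannot be omitted. The baseline never has a vertical component, so the excitation inequality of [1, Lemma 1] also fails in $\mathbb R^3$.

## VI. Conclusion

The encirclement law of [1] has been analyzed through exact first-order error equations. Under Assumptions 1–3 and the parameter ranges of Theorem 3, AS holds exactly when the drift of the predictor vanishes, and the AS error is otherwise ultimately bounded in proportion to that drift. The unrestricted statement has been refuted by two examples. Conditions under which the original elevation rule is persistently exciting in three dimensions are left for future work.
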